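\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\F{\mathcal F}
\def\HH{\mathcal H}
\def\LL{\mathcal L}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\cl{\mathrm{cl}}
\def\dd{\mathsf d}

\begin{document}

\title{\textbf{Estimation of High-dimensional Nonlinear Vector Autoregressive Models without Sparsity or Additivity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theory for high-dimensional nonlinear vector autoregressive (VAR) models uses a stability condition to control temporal dependence and a structural condition, such as sparse additivity, to control the dimension. We show that the stability condition alone is enough. Suppose that the componentwise Lipschitz constants of the transition function have row sums at most $\rho<1$, and that the innovations have independent, sub-exponential coordinates with unknown regular densities. Then the minimax squared error for the transition function of a $p$-dimensional process, based on $n$ observations, is of exact order $\sqrt{\log(p)/n}+(\log n)^{-2}$ when $\log n\lesssim p\le e^n$. Thus the whole class is estimable precisely when $\log p=o(n)$, with no sparsity, additivity, eigenvalue or incoherence condition. The restriction on $\rho$ is sharp: for $\rho\ge1$, consistency already fails when $p$ is a power of $\log n$. The main tool is a dimension-free sparse approximation theorem for nonlinear VAR processes, which must use several lags although the process is Markov. We also obtain network recovery, and consistent forecasting under Gaussian innovations with arbitrary covariance.
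\end{abstract}

\section{Introduction}\label{sec:intro}

Macroeconomic forecasting, gene regulation and brain imaging all produce panels of interacting time series in which the number of series may exceed their length. The interactions are often nonlinear. There is also little reason to expect that each series responds to only a few others, or that their effects add up. It is therefore important to know which restrictions are really needed in order to learn the dynamics.

For linear vector autoregressive (VAR) models, regularized estimators need a number of observations that is only logarithmic in the dimension; see \citet{basu} and \citet{hll}. Exact sparsity is not essential in linear problems. A bound on the $\ell_1$ norm of the coefficients gives a sparse approximation by Maurey's sampling argument \citep{pisier}, and leads to the minimax regression rate $\sqrt{\log(p)/n}$ \citep{rwy}.

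For nonlinear VAR models, high-dimensional guarantees have relied on the form of the transition function. \citet{zhou} and \citet{hcw} treated sparse additive models, \citet{gao} monotone single-index models, and \citet{phan} models with a low-dimensional bottleneck. Results for general transition functions, such as those of \citet{ziemann} and \citet{duker}, involve sup-norm entropies or constants that depend on the dimension.

The present paper has two goals: (i) to show that every stable nonlinear VAR process has a sparse approximation whose size is free of the dimension; (ii) to find the minimax rate of estimation when nothing but stability is assumed of the transition function. We work with the model of \citet{hcw},
\begin{equation}\label{eq:model}
X_t=h(X_{t-1})+\epsilon_t,\qquad X_t=(X_t^{(1)},\ldots,X_t^{(p)})^\top,
\end{equation}
where the $\epsilon_t$ are i.i.d.\ and $h=(h_1,\ldots,h_p)^\top$ satisfies their stability condition
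\begin{equation}\label{eq:H}
|h_j(x)-h_j(x')|\le\sum_{k=1}^pH_{jk}|x_k-x_k'|,\qquad \max_j\sum_{k=1}^pH_{jk}\le\rho .
\end{equation}
Those authors use \eqref{eq:H} with $\rho<1$ to prove Bernstein-type inequalities. To estimate $h$, they further assume additivity, sparsity, smoothness and compact support of the components, together with eigenvalue and kurtosis conditions on the stationary law $\Pi$. For network recovery they also assume incoherence.

We remove all of these further conditions. For innovations with independent coordinates and unknown regular laws, and for $p\ge2\log n$, we prove
\begin{equation}\label{eq:rate}
\inf_{\hat h}\ \sup\ \EE\max_{j\le p}\int(\hat h_j-h_j)^2\,\mathrm d\Pi\ \asymp\ \min\Big\{1,\ \sqrt{\frac{\log p}{n}}+\frac1{(\log n)^2}\Big\}.
\end{equation}
The first term is needed even for linear models. The second is the entire cost of unrestricted nonlinearity; it is additive and does not involve $p$. We also show that $\rho=1$ is an exact threshold. For $\rho<1$, any fixed accuracy is reached with $O(\log p)$ observations. For $\rho\ge1$, it can take $\exp(cp^{1/3})$ observations, even for processes with finite memory. This threshold has no counterpart in regression, where the size of the Lipschitz constants only rescales the response.

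The closest earlier results concern independent data. Under a product measure, functions of bounded total influence, and functions that are Lipschitz for the sup norm, are close to functions of few coordinates \citep{friedgut,austin}. \citet{biau} used this to estimate monotone functions on the uniform hypercube, with minimax risk between $(\log n)^{-3/2}$ and $(\log n)^{-1/2}$. \citet{bk} obtained logarithmic minimax rates for Euclidean Lipschitz functions under log-concave designs. These results do not apply to \eqref{eq:model}, because $\Pi$ is generated by the unknown $h$ and need be neither a product nor log-concave. Indeed, the approximation by few coordinates is false under $\Pi$ (Proposition~\ref{prop:lags}). We restore it by admitting earlier lags. We then obtain the exact rate by repeatedly regressing on lagged residuals, a device that goes back, for linear models, to \citet{hr}.

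The results are information-theoretic. The estimator attaining \eqref{eq:rate} is not computationally efficient, and we report no numerical experiments. When a sparse additive model is correct, methods designed for it converge faster.

Section~\ref{sec:approx} gives the approximation theorem. Section~\ref{sec:est} constructs the estimator and states the upper and lower bounds. All proofs are in Section~\ref{sec:proofs}.

We close with notation. Write $|x|_q$ for the $\ell_q$ norm of a vector, $\|V\|=(\EE V^2)^{1/2}$ for a random variable, and $\|f\|_\Pi=\|f(X_0)\|$. A function $F$ of finitely or countably many variables has \emph{weights} $(w_u)$ if $|F(z)-F(z')|\le\sum_uw_u|z_u-z_u'|$. We set
\[
\|F\|_\LL=|F(0)|+\inf\sum_uw_u,
\]
the infimum being over all weights of $F$. Let $\cl(x)=\max\{-1,\min(x,1)\}$, let $\KL$ be the Kullback--Leibler divergence, and let $\F_t$ be generated by the innovations up to time $t$. Throughout, $p\ge2$. Positive constants $c,C,C_0,\ldots$ depend only on the parameters $\rho,\sigma,\kappa$ of the assumptions unless we say otherwise.

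\section{Sparse Approximation of Nonlinear VAR Processes}\label{sec:approx}

For $\rho>0$, let $\HH_p(\rho)$ be the set of all $h$ with $\max_j|h_j(0)|\le1$ that satisfy \eqref{eq:H} for some nonnegative matrix $H$. The matrix is unknown and may be dense. The bound on $h(0)$ only fixes the unit of measurement.

\begin{assumption}\label{as:h}
The function $h$ belongs to $\HH_p(\rho)$ with $0<\rho<1$, and $(X_t)$ is the stationary solution of \eqref{eq:model}.
\end{assumption}

Let $\zeta,\zeta_t^{(k)}$ be i.i.d.\ with the Laplace density $e^{-|x|}/2$. Let $\mathcal Q$ be the set of nondecreasing $\sigma$-Lipschitz functions $\phi$ with $\EE\phi(\zeta)=0$.

\begin{assumption}\label{as:e}
The innovations are of one of two types.
\begin{enumerate}
\item[(i)] (independent coordinates) $\epsilon_t^{(k)}=\phi_k(\zeta_t^{(k)})$ with $\phi_k\in\mathcal Q$, and $\KL(\epsilon_t^{(k)}+a\,\|\,\epsilon_t^{(k)})\le\kappa a^2$ for all $a\in\RR$ and all $k$.
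\item[(ii)] (Gaussian) $\epsilon_t\sim N(0,\Sigma)$, where $\max_k\Sigma_{kk}\le\sigma^2$ and $\Sigma$ is otherwise arbitrary.
\end{enumerate}
\end{assumption}

Case (i) includes normal, Laplace and logistic laws, so the tails need not be sub-Gaussian. The laws may differ across coordinates. Case (ii) allows strong common factors and singular $\Sigma$. Some restriction on the cross-sectional dependence is unavoidable; see Remark~\ref{rem:dep}.

\begin{remark}[Causal representation]
Backward iteration of \eqref{eq:model} expresses $X_t^{(j)}$ as a function of the innovations with weight $(H^l)_{jk}$ on $\epsilon_{t-l}^{(k)}$; see \citet{hcw}. In case (i) we regard random variables as functions of the array $(\zeta_t^{(k)})$ and apply $\|\cdot\|_\LL$ to them. Then $\|V\|\le\sqrt2\|V\|_\LL$, and $\|G(U_1,\ldots,U_N)\|_\LL\le|G(0)|+\sum_iw_i\|U_i\|_\LL$ if $G$ has weights $w_i$. Put
\[
L=2(1+2\sigma)/(1-\rho).
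\]
Since $\|\epsilon_t^{(k)}\|_\LL\le2\sigma$, iteration gives
\begin{equation}\label{eq:L}
\|X_t^{(k)}\|_\LL\le L/2,\qquad\|g_k(X_t)\|_\LL\le L/2\quad\text{for all }g\in\HH_p(\rho).
\end{equation}
In both cases, $\|X_t^{(k)}\|\le L$ and $\|h_k\|_\Pi\le L$.
\end{remark}

For a $p$-dimensional series $(Z_t)$, a function $G:\RR^N\to\RR$ and a list $s=((l_1,k_1),\ldots,(l_N,k_N))$ of lags $l_i\ge1$ and coordinates $k_i$, write
\[
G_s(Z)_t=G\big(Z_{t-l_1}^{(k_1)},\ldots,Z_{t-l_N}^{(k_N)}\big).
\]

\begin{theorem}\label{thm:approx}
Suppose Assumption~\ref{as:h} holds. There is a constant $C_0$ such that the following is true for $0<\eta\le\delta\le L$ and
\begin{equation}\label{eq:Nm}
N=\big\lceil\delta^{-2}\exp\{C_0\log^2(e\delta/\eta)\}\big\rceil,\qquad m=\lceil C_0\log(eL/\eta)\rceil .
\end{equation}
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:e}(i), let $g\in\HH_p(\rho)$ satisfy $\max_k\|g_k-h_k\|_\Pi\le\delta$, and let $R_t=X_t-g(X_{t-1})$. For each $j$ there are a list $s$ of length $N$, with lags at most $m$, and a function $G$ with $\|G\|_\LL\le L$ such that
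\[
\|h_j(X_{t-1})-G_s(R)_t\|\le\eta .
\]
\item[(ii)] Under Assumption~\ref{as:e}(ii), the same holds for $g=0$ and $\delta=L$, with $\|G\|_\LL\le N$.
\end{enumerate}
\end{theorem}

The choice $g=0$, $\delta=L$ is always admissible. So each series can be forecast to within $\eta$ of the optimal forecast from $\exp\{O(\log^2(1/\eta))\}$ past values, whatever $p$ and $H$ are. The other important choice is $\eta\asymp\delta$. It shows that a fit of accuracy $\delta$ can be improved by any fixed factor using $O(\delta^{-2})$ of its residuals. This is the number of terms in Maurey's approximation of a linear function.

Since $h_j(X_{t-1})$ depends only on $X_{t-1}$, one might expect one lag to suffice. It does not.

\begin{proposition}\label{prop:lags}
Let $0<\rho<1$ and $\epsilon_t\sim N(0,I_p)$. For infinitely many $p$ there is $h\in\HH_p(\rho)$ such that $\|h_1\|_\Pi\ge c$ and
\[
\EE\big(h_1(X_0)\mid X_0^{(k)},k\in S\big)=0\quad\text{whenever }|S|\le c\log p .
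\]
\end{proposition}

For this process the best additive approximation of $h_1$ in $L^2(\Pi)$ is zero. So is the best approximation with interactions of order up to $c\log p$.

\paragraph{Proof Sketch.}
To prove Theorem~\ref{thm:approx}(i) we move backward in time. At each lag we keep the residuals of the coordinates with large weight and average over the innovations of the others. The kept coordinates are propagated through $g$ and the others through $h$. Both maps are contractions, so the total weight at lag $l$ is at most $\rho^l$. The difficulty is that the variables kept at more recent times depend on the innovations being averaged. However, each kept residual carries only $O(\delta^2)$ units of information about them. A change of measure then gives a recursion for the number of variables needed at each lag, and its solution is summable.

\section{Nonlinear VAR models without sparsity}\label{sec:est}

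\subsection{The estimator}\label{sec:estimator}

We observe $X_1,\ldots,X_n$ under Assumptions~\ref{as:h} and \ref{as:e}(i). The unknown parameter is $\theta=(h,\phi)\in\Theta=\HH_p(\rho)\times\mathcal Q^p$. Every $\theta'\in\Theta$ defines a stationary process $X_t(\theta')$ on the same array $(\zeta_t^{(k)})$. Put
\[
\dd(\theta,\theta')=\max_j\|X_0^{(j)}(\theta)-X_0^{(j)}(\theta')\| .
\]
The current innovations are centered and independent of the past, so $\|h_j(X_{-1}(\theta))-h_j'(X_{-1}(\theta'))\|\le\dd(\theta,\theta')$. Applying \eqref{eq:H} to $h'$, we get
\begin{equation}\label{eq:metric}
\max_j\|h_j'-h_j\|_\Pi\le2\,\dd(\theta,\theta').
\end{equation}

We need a finite set of candidate functions that works for the unknown law of the regressors.

\begin{proposition}\label{prop:net}
For $N\ge1$ and $0<\tau\le1$ there is a set $\mathcal G(N,\tau)$ of functions on $\RR^N$, each with $\|\cdot\|_\LL\le L$, such that $\log|\mathcal G(N,\tau)|\le N^2e^{C/\tau}$ and the following holds. If $U=(U_1,\ldots,U_N)$ are functions of the Laplace array with $\|U_i\|_\LL\le L$, and $\|G\|_\LL\le L$, then $\|G(U)-G'(U)\|\le\tau$ for some $G'\in\mathcal G(N,\tau)$.
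\end{proposition}

The estimator uses two rules, each applied on a block of consecutive times. The \emph{selection rule} chooses from a finite family $\mathcal V$ of predictors $V=(V_t)$ of $X_t^{(j)}$ the element
\begin{equation}\label{eq:select}
\hat V\in\arg\min_{V\in\mathcal V}\max_{V'\in\mathcal V}T(V',V),\qquad
T(V,V')=\sum_t\cl(V_t-V_t')\Big(X_t^{(j)}-\frac{V_t+V_t'}2\Big).
\end{equation}
Without the clipping this is least squares. The min-max form follows \citet{bbs}.

The \emph{quantile rule} estimates $\phi_j$ from residuals with empirical quantile function $\hat Q$. Let $\chi(x)=\sup_{|a|\le1}(ax-a^2/8)$, a Huber function, and let $Q_\phi$ be the quantile function of $\phi(\zeta)$. The rule returns a $\hat\phi_j\in\mathcal Q$ that minimizes $\int_0^1\chi(\hat Q-Q_\phi)$ up to the reciprocal of the number of residuals. Approximate minimizers are always taken from a fixed countable dense set, so they are measurable.

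Fix a target accuracy $\eta\in(0,1]$. Let $\delta_r=2^{-r}L$, and let $r^*$ be the first $r$ with $\delta_r\le\eta$. Stage $r=0,\ldots,r^*-1$ receives two blocks of $n_r=\lfloor2^{r-r^*-2}n\rfloor$ observations, each preceded by an unused gap of the same length. Start with $g=0$. At stage $r$ put $\delta=\delta_r$ and $\tau=c_0\delta$, where $c_0$ is a small constant. Let $N,m$ be given by \eqref{eq:Nm} with $\tau$ in place of $\eta$. Let $\mathcal D$ consist of all pairs $(G,s)$ with $G\in\mathcal G(N,\tau)$ and $s$ a list of length $N$ with lags at most $m$. The first $2m+1$ times of a block serve only as lags.

\begin{enumerate}
\item Put $R_t=X_t-g(X_{t-1})$. On the first block, for each $j$, select $\hat V^{(j)}$ from $\{G_s(R):(G,s)\in\mathcal D\}$. This defines new residuals $\tilde R_t^{(j)}=X_t^{(j)}-\hat V_t^{(j)}$.
\item On the second block, for each $j$, select a predictor from $\{G_s(\tilde R):(G,s)\in\mathcal D\}$, and denote it by $\hat G^{(j)}(\tilde R)$. Obtain $\hat\phi_j$ from $\tilde R^{(j)}$ by the quantile rule.
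\item On a generic Laplace array, put $\hat\epsilon_t^{(k)}=\hat\phi_k(\zeta_t^{(k)})$ and $\tilde X^{(j)}=\hat\epsilon_0^{(j)}+\hat G^{(j)}(\hat\epsilon)_0$. Choose $\hat\theta\in\Theta$ minimizing $\max_j\|X_0^{(j)}(\theta')-\tilde X^{(j)}\|$ over $\theta'$, up to $\tau$. Replace $g$ by the transition function $\hat h$ of $\hat\theta$.
\end{enumerate}

The output is the last $\hat\theta$. Step 1 improves the forecasts. Steps 2 and 3 turn them back into a stable first-order model, to which Theorem~\ref{thm:approx} applies again.

\subsection{Asymptotic properties}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:h} and \ref{as:e}(i) hold. If $0<\eta\le1$ and
\begin{equation}\label{eq:n}
n\ge C\eta^{-4}\log p+e^{C/\eta},
\end{equation}
then, with probability at least $1-e^{-cn\eta^4}$,
\[
\dd(\hat\theta,\theta)\le\eta/2\qquad\text{and}\qquad\max_j\|\hat h_j-h_j\|_\Pi\le\eta .
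\]
In particular, for $n\ge2$ there is an estimator with $\EE\max_j\|\hat h_j-h_j\|_\Pi^2\le C\{\sqrt{\log(p)/n}+(\log n)^{-2}\}$.
\end{theorem}

The bound on $\dd$ says that the fitted and the true system, driven by the same shocks, stay close in every coordinate. The next theorem shows that neither the rate nor the range of $\rho$ can be improved. The \emph{network} of $h$ is $S=\{(j,k):h_j\text{ depends on }x_k\}$. If it is acyclic, then \eqref{eq:model} has a stationary solution with finite memory, whatever $\rho$ is.

\begin{theorem}\label{thm:lower}
Let $\epsilon_t\sim N(0,I_p)$ and $n\ge C$.
\begin{enumerate}
\item[(i)] If $0<\rho<1$ and $p\ge2\log n$, then
\[
\inf_{\hat h_1}\sup_{h\in\HH_p(\rho)}\EE\|\hat h_1-h_1\|_\Pi^2\ge c\min\Big\{1,\sqrt{\frac{\log p}n}+\frac1{(\log n)^2}\Big\}.
\]
\item[(ii)] If $\rho\ge1$ and $p\ge C(\log n)^3$, then the minimax risk over those $h\in\HH_p(\rho)$ that have an acyclic network is at least $c$. If $\rho>1$ and $p\ge C(\log n)^5$, this remains true under the further restriction $\sup_{j,x}|h_j(x)|\le1$.
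\end{enumerate}
The same bounds hold for $\EE(\hat V-h_1(X_n))^2$, where $\hat V$ is any forecast based on $X_1,\ldots,X_n$.
\end{theorem}

The standard normal law satisfies Assumption~\ref{as:e}(i) when $\sigma\ge2$ and $\kappa\ge1$. For such $\sigma$ and $\kappa$, Theorems~\ref{thm:upper} and \ref{thm:lower}(i) prove \eqref{eq:rate}.

We turn to the network. Let $\gamma_{jk}(\theta)$ be the $L^2$ norm of the change in $X_1^{(j)}(\theta)$ when $\zeta_0^{(k)}$ is replaced by an independent copy. This is a coordinatewise version of the functional dependence measure of \citet{wu}. Put $\hat S=\{(j,k):\gamma_{jk}(\hat\theta)>\eta\}$.

\begin{corollary}\label{cor:network}
Under the conditions of Theorem~\ref{thm:upper}, with probability at least $1-e^{-cn\eta^4}$,
\[
\{(j,k):\gamma_{jk}(\theta)>2\eta\}\subset\hat S\subset S .
\]
\end{corollary}

Thus all edges of a fixed strength are found from $O(\log p)$ observations, with no false edge. No incoherence condition is needed, and any number of weak edges may be present.

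Finally, forecasting remains possible under arbitrary Gaussian correlation.

\begin{theorem}\label{thm:gauss}
Suppose Assumptions~\ref{as:h} and \ref{as:e}(ii) hold, and let $0<\eta\le1$. There are a constant $C_\eta$ and a family of at most $p^{C_\eta}$ predictors $G_s(X)$, not depending on $h$ or $\Sigma$, with the following property. If $n\ge C_\eta\log p$, then, with probability at least $1-e^{-n/C_\eta}$, the predictors $\hat V^{(j)}$ chosen from this family by least squares satisfy
\[
\max_j\|\hat V_t^{(j)}-h_j(X_{t-1})\|\le\eta .
\]
The norm is evaluated on an independent copy of the process, and $C_\eta$ depends only on $\eta,\rho,\sigma$.
\end{theorem}

For fixed $\eta$ this is a search over polynomially many predictors. In this correlated case we claim neither an exact rate nor an estimator of $h$ itself.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorems in Section \ref{sec:approx}}

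\begin{lemma}[\citealp{talagrand,bl}]\label{lem:conc}
Let $F$ be a function of i.i.d.\ standard Laplace variables with $\|F\|_\LL<\infty$. Suppose $F$ is $\alpha$-Lipschitz for $|\cdot|_2$ and $\beta$-Lipschitz for $|\cdot|_1$. Then $\Var F\le4\alpha^2$ and, for an absolute constant $c$,
\[
\PP(|F-\EE F|\ge u)\le2\exp\{-c\min(u^2/\alpha^2,u/\beta)\},\qquad u>0.
\]
For finitely many variables, one also has $\Var F\le4\EE|\nabla F|_2^2$.
\end{lemma}

The cited results concern finitely many variables. The countable case follows by setting all but finitely many variables to zero and passing to the limit in $L^2$.

\begin{proof}[\bf Proof of Theorem \ref{thm:approx}]
Take $t=0$. For $K\ge1$ let $b_l=K\rho^l\prod_{i=1}^{l-1}(1+K\rho^i)$. Then
\begin{equation}\label{eq:b}
1+\sum_{i<l}b_i=\frac{b_l}{K\rho^l},\qquad \sum_{l\ge1}b_l\le\prod_{i\ge1}(1+K\rho^i)\le\exp\{C\log^2(eK)\}.
\end{equation}
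For the last bound, at most $\log K/\log(1/\rho)$ factors have $K\rho^i>1$, and the others multiply to at most $e^{1/(1-\rho)}$.

\medskip\noindent{\bf Part (i).}
\emph{Construction.} Put $N_l=b_l/\delta^2$. We define functions $f_l(y,x)$ that have weights $w_l=(w_{l,k})$ in $x\in\RR^p$, the same for every $y$, with $|w_l|_1\le\rho^l$. Start with $f_1(x)=h_j(x)$ and empty $y$. Given $f_l$, let
\[
S_l=\{k:w_{l,k}>\rho^l/N_l\},\qquad
\Phi_l(z,x,\xi)_k=\begin{cases}g_k(x)+z_k,&k\in S_l,\\ h_k(x)+\xi_k,&k\notin S_l.\end{cases}
\]
Note that $|S_l|\le N_l$. With $\xi$ distributed as $(\epsilon_0^{(k)})_{k\notin S_l}$, set
\[
f_{l+1}((y,z),x)=\EE_\xi f_l(y,\Phi_l(z,x,\xi)).
\]
Each coordinate of $\Phi_l$ has total weight at most $\rho$ in $x$. Hence $f_{l+1}$ has weights $w_{l+1}$ in $x$ with $|w_{l+1}|_1\le\rho^{l+1}$. Its weight on $z_k$ is $w_{l,k}$, and its weights on $y$ are those of $f_l$. Also $|f_{l+1}(0,0)-f_l(0,0)|\le\rho^l(1+2\sigma)$. Therefore $G(y)=f_{m+1}(y,0)$ satisfies
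\[
\|G\|_\LL\le1+(2+2\sigma)\rho/(1-\rho)\le L.
\]

Let $z_l=(R_{-l}^{(k)})_{k\in S_l}$, $\xi_l=(\epsilon_{-l}^{(k)})_{k\notin S_l}$ and $Y_l=(z_1,\ldots,z_l)$. Then $X_{-l}=\Phi_l(z_l,X_{-l-1},\xi_l)$, and $\xi_l$ is independent of $(z_l,X_{-l-1})$. Define
\[
D_l(y)=f_l(y,X_{-l})-f_{l+1}((y,z_l),X_{-l-1}),\qquad\Delta_l=D_l(Y_{l-1}).
\]
Telescoping gives
\begin{equation}\label{eq:tele}
\|h_j(X_{-1})-G(Y_m)\|\le\sum_{l=1}^m\|\Delta_l\|+L\rho^{m+1}.
\end{equation}

\emph{A bound for fixed $y$.} Put $v_l=\rho^{2l}/N_l$ and $a_l=2\sigma\rho^l$. Given $(z_l,X_{-l-1})$, the variable $D_l(y)$ is a centered function of $(\zeta_{-l}^{(k)})_{k\notin S_l}$ with weights $\sigma w_{l,k}$. By the definition of $S_l$, Lemma~\ref{lem:conc} applies with $\alpha^2=\sigma^2v_l$ and $\beta=\sigma v_l/\rho^l$. It gives $\PP(|D_l(y)|\ge u)\le2e^{-cu^2/v_l}$ for $u\le a_l$. Hence, for a constant $c_1$ and every $y$,
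\begin{equation}\label{eq:mgf}
\EE\exp\{c_1\min(|D_l(y)|,a_l)^2/v_l\}\le2 .
\end{equation}
Moreover, $\sup_y|D_l(y)|\le\Gamma_l:=\sigma\sum_{k\notin S_l}w_{l,k}(|\zeta_{-l}^{(k)}|+1)$. Since $\EE\Gamma_l\le a_l$,
\begin{equation}\label{eq:excess}
\EE(|\Delta_l|-a_l)_+^2\le\Var\,\Gamma_l\le\sigma^2v_l .
\end{equation}

\emph{Change of measure.} Let $\nu_i$ be the law of $(\epsilon_0^{(k)})_{k\in S_i}$. Let $P$ be the joint law of $Y_{l-1}$ and $(\zeta_t)_{t\le-l}$. Let $Q$ be the product of $\nu_1\otimes\cdots\otimes\nu_{l-1}$ and the law of $(\zeta_t)_{t\le-l}$. Given the array up to time $-i-1$, the law of $z_i$ is $\nu_i$ shifted by $((h_k-g_k)(X_{-i-1}))_{k\in S_i}$. Apply the chain rule in the order $z_{l-1},\ldots,z_1$, and use the convexity of $\KL$ to condition each term on the whole past. This yields
\[
\KL(P\|Q)\le\kappa\sum_{i<l}\sum_{k\in S_i}\|h_k-g_k\|_\Pi^2\le\kappa\sum_{i<l}b_i .
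\]
We now use the Donsker--Varadhan inequality $\EE_P\varphi\le\KL(P\|Q)+\log\EE_Qe^\varphi$, as \citet{rz} and \citet{xr} did to bound selection bias. Together with \eqref{eq:mgf}, \eqref{eq:excess} and \eqref{eq:b}, it gives
\[
\EE\Delta_l^2\le Cv_l\Big(1+\sum_{i<l}b_i\Big)=C\delta^2\rho^l/K .
\]
Thus \eqref{eq:tele} is at most $C\delta K^{-1/2}+L\rho^{m+1}$. This is at most $\eta$ when $K$ is a large multiple of $(\delta/\eta)^2$ and $C_0$ is large. By \eqref{eq:b}, $Y_m$ has at most $N$ entries. Pad the list with dummy variables.

\medskip\noindent{\bf Part (ii).}
After increasing $\rho$ to $(1+\rho)/2$, we may assume that all $H_{jk}>0$. Now let $w_{1,k}=H_{jk}/\rho$ and $w_{l+1}=H^\top w_l/\rho$, so that $|w_l|_1\le1$. Consider the Euclidean norms $|x|_{(l)}^2=\sum_kw_{l,k}x_k^2$. By Cauchy--Schwarz,
\[
|h_j(x)-h_j(x')|\le\rho|x-x'|_{(1)},\qquad|h(x)-h(x')|_{(l)}\le\rho|x-x'|_{(l+1)} .
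\]
The covariance operator of $\epsilon_0$ for $|\cdot|_{(l)}$ has trace at most $\sigma^2$. Let $P_l$ be the orthogonal projection onto its eigenvectors with eigenvalue above $1/b_l$. Its rank is at most $\sigma^2b_l$. Repeat the construction with
\[
z_l=P_lX_{-l},\qquad\xi_l=(I-P_l)\epsilon_{-l},\qquad\Phi_l(z,x,\xi)=z+(I-P_l)h(x)+\xi .
\]
Again $\xi_l$ is independent of $(z_l,X_{-l-1})$, and $f_l(y,\cdot)$ is $\rho^l$-Lipschitz for $|\cdot|_{(l)}$. Gaussian concentration gives \eqref{eq:mgf} with $v_l=\rho^{2l}/b_l$ and $a_l=\infty$. Let $\nu_i$ be the law of $P_i\epsilon_0$. Given $\F_{-i-1}$, the divergence of the law of $z_i$ from $\nu_i$ is at most $b_i|h(X_{-i-1})|_{(i)}^2/2$, whose mean is at most $L^2b_i/2$. So $\EE\Delta_l^2\le C\rho^l/K$, as before.

For $K=C(L/\eta)^2$ we obtain an approximation $G(Y_m)$ with error at most $\eta/2$ and $|G(0)|\le C$. In orthonormal coordinates, $Y_m$ has $N'\le\exp\{C\log^2(eL/\eta)\}$ entries, and $G$ is $1$-Lipschitz in each. Every entry has the form $\sum_ka_kX_{-l}^{(k)}$ with $a_k=w_{l,k}u_k$ and $|u|_{(l)}=1$, so $|a|_1\le1$.

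Now use Maurey's argument. Draw $\mathrm{sign}(a_k)X_{-l}^{(k)}$ with probability $|a_k|$, and zero with the remaining probability. The average of $q$ independent draws has expected squared error at most $L^2/q$, so some choice of draws achieves this bound. Replace each entry by such an average, with $q=\lceil(2LN'/\eta)^2\rceil$. This adds at most $\eta/2$ to the error. The resulting function has at most $N'q$ variables and $\|\cdot\|_\LL\le C+N'$. Both are at most $N$ for large $C_0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:lags}]
Fix a prime $\ell\equiv1\pmod4$. By \citet{lps}, there are arbitrarily large $(\ell+1)$-regular graphs $(W,E)$ with least adjacency eigenvalue at least $-2\sqrt\ell$ and girth at least $c_\ell\log|W|$. Use the coordinates $x_1$, $z$, $(u_i)_{i\in W}$ and $v=(v_{ik})_{\{i,k\}\in E}$. Let
\[
M(v)=\max_{\omega\in\{\pm1\}^W}\frac1{|E|}\sum_{\{i,k\}\in E}v_{ik}\omega_i\omega_k,\qquad h_1=\frac\rho2\{M(v)-M(-v)\}.
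\]
The transition function is zero for $z$ and $u_i$, and is $(\rho/3)\sin z\sin u_i\sin u_k$ for $v_{ik}$. Then $h\in\HH_p(\rho)$. Under $\Pi$, the vector $v$ is independent of the other coordinates. It has the form $v=v^0+e$, with $e$ standard normal and $v^0_{ik}=(\rho/3)AB_iB_k$, where $A$ and the $B_i$ are sines of independent standard normal variables.

A set $T$ of fewer edges than the girth is a forest. So there is $\omega\in\{\pm1\}^W$ with $\omega_i\omega_k=-1$ on $T$. The map $v_{ik}\mapsto-\omega_i\omega_kv_{ik}$ preserves the law of $v$, fixes the coordinates in $T$, and changes the sign of $h_1$. This proves that the conditional expectation vanishes.

If $A>0$, then $M(v^0)=(\rho A/3)|E|^{-1}\sum_E|B_iB_k|$, while the eigenvalue bound gives $M(-v^0)\le2/\sqrt\ell$. If $A<0$, the roles are reversed. Also $|M(\pm v)-M(\pm v^0)|\le M(e)+M(-e)$, and $\EE M(e)\le(2|W|\log2/|E|)^{1/2}\le2/\sqrt\ell$. Hence
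\[
\EE|M(v)-M(-v)|\ge(\rho/3)(\EE|A|)^3-10/\sqrt\ell,
\]
which is positive for large $\ell$.
\end{proof}

\subsection{Proofs of Theorems in Section \ref{sec:est}}

\begin{proof}[\bf Proof of Proposition \ref{prop:net}]
We first approximate a single $F$ with $\|F\|_\LL\le L^2$ by Hermite truncation over a weighted index set; compare \citet{bk} and \citet{dg}. Order its variables so that the weights decrease. Then $iw_i\le L^2$. Write $\zeta_i=\Lambda(Z_i)$, with $Z_i$ standard normal and $\Lambda$ increasing. The derivative $\Lambda'(z)$ is the normal hazard rate at $|z|$, which is at most $1+|z|$. So $\EE(\partial F/\partial Z_i)^2\le4w_i^2$. The orthonormal Hermite coefficients $F_\alpha$ therefore satisfy
\[
\sum_\alpha F_\alpha^2\sum_ii\alpha_i=\sum_ii\,\EE(\partial F/\partial Z_i)^2\le4L^4 .
\]
Put $\tau'=\tau/(4+4L)$ and $M=\lceil4L^4/\tau'^2\rceil$. Keeping only the indices with $\sum_ii\alpha_i\le M$ changes $F$ by at most $\tau'$ in $L^2$. These indices involve only the first $M$ variables. With $x=M^{-1/2}$, their number is at most
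\[
e^{xM}\prod_{i\ge1}(1-e^{-xi})^{-1}\le e^{xM+\pi^2/(6x)}\le e^{3\sqrt M}.
\]
Fix a $\tau'$-net of the ball of radius $\sqrt2L^2$ in this coefficient space, with log-cardinality at most $e^{3\sqrt M}\log(C/\tau)$. Then $F$ is within $2\tau'$ of a polynomial described by an ordered list of $M$ variables and a point of the net.

Apply this to each of $U_1,\ldots,U_N,G(U)$. Rename the listed variables $1,2,\ldots$ in order of first appearance. Call the $N+1$ renamed lists and net points a \emph{type} of $(U,G)$. The logarithm of the number of types is at most
\[
(N+1)\big\{M\log((N+1)M)+e^{3\sqrt M}\log(C/\tau)\big\}\le N^2e^{C/\tau}.
\]
For each type that occurs, choose one pair $(U^\circ,G^\circ)$ of that type. Let $\mathcal G(N,\tau)$ be the set of the chosen $G^\circ$.

Suppose $(U,G)$ and $(U^\circ,G^\circ)$ share a type. The Laplace variables are i.i.d., so we can realize both on one probability space with their listed variables identified. The approximating polynomials then coincide. Thus $\|U_i-U_i^\circ\|\le4\tau'$ and $\|G(U)-G^\circ(U^\circ)\|\le4\tau'$. It follows that $\|G(U)-G^\circ(U)\|\le4\tau'(1+L)=\tau$.
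\end{proof}

In Lemmas~\ref{lem:avg}--\ref{lem:quant}, Assumptions~\ref{as:h} and \ref{as:e}(i) hold. A \emph{regular sequence} $(V_t)$ consists of the time shifts of a function $V_0$ of the Laplace array with $\|V_0\|_\LL\le B$. Constants may depend on $B$, and sums run over $1\le t\le n$. Part (i) of the next lemma is the analogue, in our setting, of Theorem 1(ii) of \citet{hcw}.

\begin{lemma}\label{lem:avg}
Let $(V_t)$ be regular and $\bar V_t=\min(|V_t|,1)$.
\begin{enumerate}
\item[(i)] For $0<u\le1$, $\PP(|\sum_t(V_t-\EE V_t)|\ge nu)\le2e^{-cnu^2}$.
\item[(ii)] $\EE V_0^2\le C\,\EE\bar V_0^2$.
\item[(iii)] For $x\ge1$, with probability at least $1-2e^{-x}$, $n\|V_0\|^2\le C(\sum_t\bar V_t^2+x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_0$ have weight $w_{l,k}$ on $\zeta_{-l}^{(k)}$. Summing the triangle inequality over $(l,k)$ shows that $\zeta\mapsto(V_1,\ldots,V_n)$ is $B$-Lipschitz from $\ell_q$ to $\ell_q$ for $q=1,2$. Part (i) is then Lemma~\ref{lem:conc} with $\alpha=B\sqrt n$ and $\beta=B$.

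For (ii), it suffices to treat finitely many variables. Let $\pi_0=\PP(|V_0|>1)\le\EE\bar V_0^2$. If $\pi_0>1/2$, use $\EE V_0^2\le2B^2$. Otherwise $W=(|V_0|-1)_+$ satisfies $(\EE W)^2\le\EE W^2/2$. Hence $\EE W^2\le2\Var W\le8\EE|\nabla W|_2^2\le8B^2\pi_0$. Now use $|V_0|=\bar V_0+W$.

For (iii), let $\Psi=(x+\sum_t\bar V_t^2)^{1/2}$. Lemma~\ref{lem:conc} applies with $\alpha=B$ and $\beta=B/\sqrt x$. Thus $\EE\Psi\le\Psi+C\sqrt x$ with probability at least $1-2e^{-x}$. Also $n\EE\bar V_0^2\le\EE\Psi^2\le(\EE\Psi)^2+4B^2$. Combine these bounds with (ii).
\end{proof}

The function $\chi$ is even, convex and $1$-Lipschitz. Its definition gives $\chi(2x)\le4\chi(x)$, and
\begin{equation}\label{eq:chi}
\tfrac78\min(x^2,1)\le\chi(x)\le\min(2x^2,|x|),\qquad\chi(x+x')\le2\chi(x)+2\chi(x').
\end{equation}

\begin{lemma}\label{lem:select}
Let $\mu_t=h_j(X_{t-1})$, and let $\mathcal V$ be a finite family of regular sequences with $V_t$ measurable with respect to $\F_{t-1}$. Suppose $\tau\le1$, $n\tau^4\ge1$, $\log|\mathcal V|\le n\tau^2$, and $\|V_0^*-\mu_0\|\le\tau$ for some $V^*\in\mathcal V$. Then, with probability at least $1-5e^{-cn\tau^4}$, rule \eqref{eq:select} selects a $V$ with $\|V_0-\mu_0\|\le C\tau$.
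\end{lemma}

\begin{proof}
For $V\in\mathcal V$ put $a_t=\cl(V_t-V_t^*)$. We have $a_t(V_t-V_t^*)\ge a_t^2$ and $a_t(\mu_t-V_t^*)\le a_t^2/8+\chi(\mu_t-V_t^*)$. Therefore
\[
T(V,V^*)\le\sum_t\big(a_t\epsilon_t^{(j)}-a_t^2/8\big)+\sum_t\chi(\mu_t-V_t^*)-\frac14\sum_ta_t^2 .
\]
The innovation is centered and $|\epsilon_t^{(j)}|\le\sigma(1+|\zeta_t^{(j)}|)$. So there is a constant $\lambda>0$ with $\EE\exp(\lambda a\epsilon_t^{(j)})\le\exp(\lambda a^2/8)$ for $|a|\le1$. The $a_t$ are predictable. By Markov's inequality and a union bound, the first sum is at most $2n\tau^2/\lambda$ for all $V$, except with probability $e^{-n\tau^2}$. By Lemma~\ref{lem:avg}(i) and \eqref{eq:chi}, the second sum is at most $3n\tau^2$, except with probability $2e^{-cn\tau^4}$. Off these events, with $A=(3+2/\lambda)n\tau^2$,
\[
T(V,V^*)\le A-\frac14\sum_ta_t^2\qquad\text{for all }V\in\mathcal V.
\]
The selected $V$ satisfies $-T(V,V^*)=T(V^*,V)\le\max_{V'}T(V',V^*)\le A$. For it, therefore, $\sum_ta_t^2\le8A$. Finally, apply Lemma~\ref{lem:avg}(iii) with $x=2n\tau^2$ to all differences $V-V^*$, and take a union bound.
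\end{proof}

\begin{lemma}\label{lem:quant}
Let $(V_t)$ be regular with $\|V_0-\epsilon_0^{(j)}\|\le\tau\le1$, and let $n\tau^4\ge1$. With probability at least $1-4e^{-cn\tau^4}$, the quantile rule applied to $V_1,\ldots,V_n$ returns a $\phi$ with $\|\phi(\zeta)-\phi_j(\zeta)\|\le C\tau$.
\end{lemma}

\begin{proof}
Let $Q_n$ be the empirical quantile function of the $\epsilon_t^{(j)}$, and let $Q=Q_{\phi_j}$. Monotone matching minimizes a convex cost. So, by Lemma~\ref{lem:avg}(i),
\[
\int_0^1\chi(\hat Q-Q_n)\le\frac1n\sum_t\chi(V_t-\epsilon_t^{(j)})\le3\tau^2
\]
except with probability $2e^{-cn\tau^4}$. Next, $\int_0^1|Q_n-Q|=\int_\RR|F_n-F|$ for the corresponding distribution functions. Its mean is at most $n^{-1/2}\int\sqrt{F(1-F)}\le C\tau^2$. Lemma~\ref{lem:conc} applies to it with $\alpha=\sigma/\sqrt n$ and $\beta=\sigma/n$. Hence it is at most $C\tau^2$ except with probability $2e^{-cn\tau^4}$.

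By \eqref{eq:chi}, $\int\chi(\hat Q-Q)\le C\tau^2$. The returned $\phi$ thus satisfies
\[
\EE\chi(\phi(\zeta)-\phi_j(\zeta))=\int_0^1\chi(Q_\phi-Q)\le4\int_0^1\chi(\hat Q-Q)+2/n\le C\tau^2.
\]
The claim follows from \eqref{eq:chi} and Lemma~\ref{lem:avg}(ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
\emph{Independent blocks.} Run a second chain $X_t'$ with the same innovations from an independent $X_0'\sim\Pi$. Then $\|X_t^{(k)}-X_t'^{(k)}\|\le2L\rho^t$. By convexity, Pinsker's inequality and Assumption~\ref{as:e}(i), the mean total variation distance between $\Pi$ and the law of $X_b$ given $X_0$ is at most
\[
\Big(\frac\kappa2\,\EE|h(X_{b-1})-h(X_{b-1}')|_2^2\Big)^{1/2}\le C\sqrt p\,\rho^b .
\]
By the Markov property, the blocks may therefore be treated as independent stationary stretches, at a cost of $C\sqrt p\sum_r\rho^{n_r}$ in probability. When analyzing a block we condition on the earlier blocks. All $L^2$ norms below are taken with the fitted objects held fixed.

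\emph{One stage.} Suppose $\max_k\|g_k-h_k\|_\Pi\le\delta=\delta_r$. This holds at $r=0$. Assume for now that the number $n'=n_r-2m-1$ of usable times satisfies
\begin{equation}\label{eq:block}
n'\ge n_r/2,\qquad n'\tau^4\ge1,\qquad\log|\mathcal D|\le n'\tau^2.
\end{equation}
By \eqref{eq:L}, $\|R_t^{(k)}\|_\LL\le L$. Hence all residuals and predictors in Steps 1 and 2 have $\|\cdot\|_\LL\le2L^3$. In particular, the constants $C_1,\ldots,C_4$ below do not depend on $r$, $N$ or $c_0$.

By Theorem~\ref{thm:approx}(i) and Proposition~\ref{prop:net}, some predictor in Step 1 is within $2\tau$ of $h_j(X_{t-1})$. Lemma~\ref{lem:select} gives
\[
\max_k\|\tilde R_t^{(k)}-\epsilon_t^{(k)}\|\le C_1\tau .
\]
Consequently $\|G_s(\tilde R)_t-G_s(\epsilon)_t\|\le LC_1\tau$ for every $(G,s)\in\mathcal D$.

Now apply Theorem~\ref{thm:approx}(i) with $g=h$, whose residuals are the innovations, and then Proposition~\ref{prop:net}. Some $(G,s)\in\mathcal D$ has $\|G_s(\epsilon)_t-h_j(X_{t-1})\|\le2\tau$. So some predictor in Step 2 has error at most $(2+LC_1)\tau$. Lemmas~\ref{lem:select} and \ref{lem:quant} now give, for all $j$,
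\[
\|\hat G^{(j)}(\epsilon)_0-h_j(X_{-1})\|\le C_2\tau,\qquad\|\hat\epsilon_0^{(j)}-\epsilon_0^{(j)}\|\le C_2\tau .
\]
It follows that $\max_j\|\tilde X^{(j)}-X_0^{(j)}(\theta)\|\le C_3\tau$. Step 3 then yields $\dd(\hat\theta,\theta)\le(2C_3+1)\tau=:C_4\tau$.

Fix $c_0$ so small that $C_4c_0\le1/4$ and that the multiples of $\tau$ used in the lemmas are at most one. Then $\dd(\hat\theta,\theta)\le\delta_{r+1}/2$. By \eqref{eq:metric}, $\max_k\|\hat h_k-h_k\|_\Pi\le\delta_{r+1}$, as the next stage requires. The stage fails with probability at most $Cp\exp(-cn_r\delta_r^4)$.

\emph{All stages.} With $c_0$ fixed, $N\le C\delta_r^{-2}$ and
\[
\log|\mathcal D|\le N\log(mp)+N^2e^{C/\tau}\le C\delta_r^{-2}\log p+e^{C/\delta_r}.
\]
So \eqref{eq:block} holds if $n_r\ge C\delta_r^{-4}\log p+e^{C/\delta_r}$. Put $i=r^*-r$. Since $\eta/2<\delta_{r^*}\le\eta$, we have $n_r\delta_r^4\ge c\,8^in\eta^4$ and $n_r\ge cn\eta$. Hence \eqref{eq:n}, with a large constant, implies \eqref{eq:block} at every stage. The total failure probability, including the cost of decoupling, is at most $Cp\sum_{i\ge1}\exp(-c\,8^in\eta^4)\le e^{-c'n\eta^4}$.

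For the risk bound, take $\eta=C'\{(\log(p)/n)^{1/4}+1/\log n\}$ with $C'$ large. If $\eta>1$, use $\hat h=0$. Otherwise \eqref{eq:n} holds, the loss never exceeds $4L^2$, and $e^{-cn\eta^4}\le C\eta^2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:network}]
The triangle inequality gives $|\gamma_{jk}(\hat\theta)-\gamma_{jk}(\theta)|\le2\dd(\hat\theta,\theta)\le\eta$. Also $\gamma_{jk}(\theta)=0$ for $(j,k)\notin S$.
\end{proof}

The lower bounds rest on two lemmas. The first uses the random ball partition of \citet{charikar}.

\begin{lemma}\label{lem:cells}
Let $d\ge10$ and $\xi\sim N(0,I_d)$. There are $J\le2^d+1$ functions $\psi_i:\RR^d\to[0,1]$, $1$-Lipschitz for $|\cdot|_1$ and with disjoint sets $\{\psi_i>0\}$, such that
\[
\PP(\psi_i(\xi)>0)\le2^{1-d},\qquad\sum_i\PP(\psi_i(\xi)=1)\ge c,
\]
where $c$ is absolute.
\end{lemma}

\begin{proof}
Write $B(x,r)$ for $\ell_1$ balls, and put $r=d/5$. Each $B(x,r)$ has Gaussian measure at most $(2\pi)^{-d/2}(2r)^d/d!\le2^{-d}$. Draw $z_1,z_2,\ldots$ independently and uniformly from a large cube. Form the cells $B(z_i,r)\setminus\bigcup_{k<i}B(z_k,r)$.

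Call $x$ good if $B(x,1)$ lies in one cell. This happens if the first center to fall in $B(x,r+1)$ lies in $B(x,r-1)$. When $B(x,r+1)$ is inside the cube, this event has probability $\{(d-5)/(d+5)\}^d\ge c$. By Fubini's theorem, for some choice of centers the good points have Gaussian measure at least $c/2$.

Merge consecutive cells into sets $A_i$, closing a set as soon as its measure reaches $2^{-d}$. There are at most $2^d+1$ sets, each of measure at most $2^{1-d}$. Let $\psi_i(x)$ be the minimum of $1$ and the $\ell_1$ distance from $x$ to $A_i^c$.
\end{proof}

\begin{lemma}\label{lem:signs}
Fix $h_2,\ldots,h_p$, not depending on $x_1$, and suppose that a subvector $y_t$ of $(X_t^{(2)},\ldots,X_t^{(p)})$ is i.i.d.\ in $t$. Let $\psi_1,\ldots,\psi_J\ge0$ be $\beta$-Lipschitz for $|\cdot|_1$, with disjoint sets $\{\psi_i>0\}$ and $\PP(\psi_i(y_0)>0)\le1/(2n+2)$. Then every $h_1=\sum_i\omega_i\psi_i(y)$ with $\omega\in\{\pm1\}^J$ is $\beta$-Lipschitz. Every estimator of $h_1$, and every forecast of $h_1(X_n)$, has risk at least $\frac12\sum_i\EE\psi_i^2(y_0)$ for some $\omega$.
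\end{lemma}

\begin{proof}
A segment joining two different sets $\{\psi_i>0\}$ contains a point where all the $\psi_i$ vanish. This gives the Lipschitz bound.

Take independent random signs $\omega_i$, and an independent test point $X_0^*$ from a second copy of the process. The signs enter $(X_1,\ldots,X_n,X_0^*)$ only through the values of $h_1$ at $y_0,\ldots,y_{n-1},y_{-1}^*$. These $n+1$ points are independent of $y_0^*$. With probability at least $1/2$, $\psi_i$ vanishes at all of them. In that case $\hat h_1(X_0^*)$ does not depend on $\omega_i$. If also $\psi_i(y_0^*)>0$, its squared error, averaged over $\omega_i$, is at least $\psi_i^2(y_0^*)$. Sum over $i$. For a forecast, use $y_n$ as the test point.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Let $d=\lceil\log_2n\rceil+4$, so that $3\cdot2^{-d}\le1/(2n+2)$. Let the $\psi_i$ be as in Lemma~\ref{lem:cells}.

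\medskip\noindent{\bf Part (i).}
Take $h_2=\cdots=h_p=0$. For large $n$ we have $p\ge d+1$. Lemma~\ref{lem:signs}, applied to the functions $(\rho/d)\psi_i(x_2,\ldots,x_{d+1})$, gives the lower bound $c(\log n)^{-2}$.

It remains to treat $\sqrt{\log(p)/n}>(\log n)^{-2}$, in which case $p\ge n^4$. We use the standard argument for $\ell_1$ balls \citep{rwy}. Put $q=\lceil(n/\log p)^{1/2}\rceil$. By the Varshamov--Gilbert bound, there are at least $p^{cq}$ subsets $A\subset\{2,\ldots,p\}$ of size $q$ whose pairwise symmetric differences have size at least $q$. Let $h_1=(a/q)\sum_{k\in A}x_k$ with $a\le\rho$. These models have the same $\Pi$, and their squared distances are at least $a^2/q$. The divergences between their laws of $(X_0,\ldots,X_n)$ are at most $na^2/q\le a^2q\log p$. For small $a$, Fano's inequality gives the lower bound $c/q\ge c'\min\{1,\sqrt{\log(p)/n}\}$. It covers forecasts too, because $(X_n^{(2)},\ldots,X_n^{(p)})$ is independent of the other observations.

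\medskip\noindent{\bf Part (ii).}
Now let $q$ be a large constant multiple of $d$. By Hoeffding's inequality and a union bound, there are $v_1,\ldots,v_J\in\{\pm1\}^q$ with $|v_i^\top v_k|\le q/16$ for $i\ne k$. Put $u(x)=\sum_i\psi_i(x)v_i\in[-1,1]^q$. Each coordinate $u_a$ is $1$-Lipschitz for $|\cdot|_1$. We build an acyclic system with a subvector $y_t=u(\xi_t)+e_t$, i.i.d.\ in $t$, such that $\xi_t\sim N(0,I_d)$ and
\begin{equation}\label{eq:noise}
\PP\big(\max_i|v_i^\top e_t|>q/16\big)\le2^{-d}.
\end{equation}
Unused coordinates have transition function zero.

\emph{Row sums at most one.} Take $d$ chains of $d^2$ coordinates each. The first coordinate of a chain has transition function zero, and each later one copies its predecessor. The ends of the chains are independent $N(0,d^2)$ variables, also across time. Let $\xi_t$ be the vector of ends at time $t-1$, divided by $d$, and give $y$ the transition function $u(\xi_t)$. All row sums are at most one, $e_t\sim N(0,I_q)$ satisfies \eqref{eq:noise}, and $O(d^3)$ coordinates are used.

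\emph{Bounded $h$ when $\rho>1$.} Let $r$ be the least integer with $\rho^r\ge d$. Let $\xi$ consist of $d$ coordinates with transition function zero. For each $a\le q$ take $r$ groups of $M=\lceil Cd^3\rceil$ coordinates. The members of the first group have transition function $\rho^{-r}u_a(\xi)$. The members of each later group, and finally $y^{(a)}$, have transition function $\cl(\rho\bar x)$, where $\bar x$ is the mean of the preceding group. All row sums are at most $\rho$.

Let $\xi_t$ be the value of $\xi$ at time $t-r-1$. By induction along the groups, the conditional mean of $y_t^{(a)}$ differs from $u_a(\xi_t)$ by at most $\rho^{r+1}(\rho-1)^{-1}\le Cd$ times the largest of $r$ absolute group means of innovations. Each group mean is $N(0,1/M)$. So, except with probability $2^{-d-1}$, this difference is at most $1/32$ for all $a$. Together with a Gaussian tail bound for the innovations of $y$, this gives \eqref{eq:noise}. Different $y_t$ use disjoint sets of innovations, and $O(d^5)$ coordinates are used.

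\emph{The first coordinate.} Put $\lambda_i(y)=v_i^\top y/q$ and
\[
\tilde\psi_i(y)=\min\Big\{1,\ \frac12\Big(\lambda_i(y)-\max_{k\ne i}\lambda_k(y)-\frac12\Big)_+\Big\}.
\]
These functions are $1/q$-Lipschitz for $|\cdot|_1$, and the sets $\{\tilde\psi_i>0\}$ are disjoint. Suppose the event in \eqref{eq:noise} does not occur. If $\psi_i(\xi_t)=1$, then $\lambda_i\ge15/16$ and $\lambda_k\le1/8$ for $k\ne i$, so $\tilde\psi_i(y_t)\ge1/8$. If $\psi_i(\xi_t)=0$, then $\lambda_i\le1/8$ and all $\lambda_k\ge-1/8$, so $\tilde\psi_i(y_t)=0$. Hence
\[
\PP(\tilde\psi_i(y_0)>0)\le3\cdot2^{-d},\qquad\sum_i\EE\tilde\psi_i^2(y_0)\ge(c-2^{-d})/64 .
\]
Lemma~\ref{lem:signs}, applied to the $\tilde\psi_i$, completes the proof.
\end{proof}

\begin{remark}\label{rem:dep}
If the coordinates of $\epsilon_t$ may depend on one another arbitrarily, we can give $y$ the constant transition function $\EE u(\xi_t)$ and the bounded innovation $u(\xi_t)-\EE u(\xi_t)$. After multiplying $h_1$ by $\rho$, the last step above bounds the risk away from zero for every $\rho\in(0,1)$, as soon as $p\ge C\log n$. So marginal moment conditions alone cannot replace Assumption~\ref{as:e}.
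\end{remark}

\begin{proof}[\bf Proof of Theorem \ref{thm:gauss}]
Apply Theorem~\ref{thm:approx}(ii) with accuracy $\tau\le1$. By the Arzel\`a--Ascoli theorem, the functions on $\RR^N$ with $\|G\|_\LL\le N$ are totally bounded for the norm $\sup_y|G(y)|/(1+|y|_2^2)$. Also $\max_k\EE(X_t^{(k)})^4\le C$. So there is a finite set of such functions, depending only on $\tau,\rho,\sigma$, such that for each $j$ one of them, with a suitable list, has error at most $2\tau$. Combining this set with all lists gives at most $p^{C_\tau}$ predictors.

For such a predictor $V$, let $W_t=X_t^{(j)}-V_t$. Its weights on the innovations sum to at most $(1+N)/(1-\rho)$. Write $\epsilon_t=\Sigma^{1/2}Z_t$ with $Z_t$ standard normal. The rows of $\Sigma^{1/2}$ have Euclidean norm at most $\sigma$. As in Lemma~\ref{lem:avg}, $\Psi=(\sum_{t=m+1}^nW_t^2)^{1/2}$ is therefore a $C_\tau$-Lipschitz function of $(Z_t)$ for $|\cdot|_2$. Gaussian concentration and a union bound give
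\[
\big|(n-m)^{-1/2}\Psi-\|W_0\|\big|\le\tau\qquad\text{for all }j\text{ and }V,
\]
with probability at least $1-e^{-n/C_\tau}$, provided $n\ge C_\tau\log p$.

On this event the least squares choice has $\|W_0\|$ within $2\tau$ of the minimum over the family. Since $\|W_0\|^2=\Sigma_{jj}+\|V_0-h_j(X_{-1})\|^2$, its squared error is at most $4\sigma\tau+16\tau^2$. Take $\tau=c\eta^2$.
\end{proof}

\end{document}
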